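# Optimal Rates of Stationary Decentralized Methods with Warm-Started Dual Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and Yin accelerate decentralized optimization with a fixed linear recursion whose dual gradients come from a warm-started subroutine. Their analysis needs the subroutine to shrink its error by a factor $\delta=O(\sqrt{\zeta/\kappa})$, where $\kappa$ is the condition number and $\zeta$ is the eigengap of the network. We determine how far this approach can go in unrestricted dimension, when the contraction is all that is known about the subroutine. Every time-invariant linear method, with any memory and any amount of communication, needs $\Omega((\delta\kappa)^{2/3})$ iterations per digit of accuracy. For $\delta\le1/8$, a new method with one communication round per iteration needs $O(\sqrt{\kappa/\zeta}+(\delta\kappa)^{2/3})$, which is optimal for such methods on worst-case networks. Hence a subroutine of fixed accuracy can keep the accelerated rate $\sqrt{\kappa/\zeta}$ in this class exactly when $\zeta=O(\kappa^{-1/3})$. The lower bound keeps its exponent $2/3$ for linear methods of any bounded period.

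## I. Introduction

Let $n\ge2$ workers be joined by a connected network, and let worker $i$ hold a $\mu$-strongly convex, $L$-smooth function $f_i$. Together they solve

$$\min_\theta\ \sum_{i=1}^n f_i(\theta).\tag{1}$$

Write $\kappa=L/\mu$, and let $\zeta$ be the eigengap of the gossip matrix. The method SSDA [2] applies Nesterov's acceleration to the dual of (1) and takes $O(\sqrt{\kappa/\zeta}\log(1/\varepsilon))$ communication rounds. Each round needs the dual gradients $\nabla f_i^*(x_i^k)$, each of which is the solution of a local subproblem.

Liu, Sun and Yin [1] replace the exact solution by a fixed number of inner steps started from the previous output. The only property of these steps that their convergence proof uses is the mean-square form of

$$\|\theta_i^k-\nabla f_i^*(x_i^k)\|\le\delta\,\|\theta_i^{k-1}-\nabla f_i^*(x_i^k)\|,\tag{2}$$

where $\delta^2=c/2$ in their notation. Their method DLAG keeps the rate of SSDA for a choice $\delta=O(\sqrt{\zeta/\kappa})$. Each iteration therefore halves the inner error $\Omega(\log(\kappa/\zeta))$ times, a factor that their complexity statements absorb into the $O$-notation.

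Could a better analysis, or another recursion of the same simple kind, work with a constant $\delta$? We answer this for all linear recursions with time-invariant coefficients.

### A. Prior art

*1) Related work.* Uribe et al. [3] solve the subproblems to an accuracy tied to $\varepsilon$, which costs a second factor $\log(1/\varepsilon)$. The warm start of [1] removes that dependence. A similar inner logarithm appears in Catalyst [4], and RECAPP [5] removes it by randomizing the outer method. With direct access to $\nabla f_i$, optimal decentralized rates need no subproblems at all [6]. Our question concerns what follows from (2) alone.

Error accumulation in accelerated methods is studied in [7]. For errors proportional to the gradient norm, Vasin et al. [8] retain acceleration up to relative error of order $\kappa^{-1/2}$. Vasin and Gasnikov [9] show on quadratics that relative error of order $1/\log\kappa$ already degrades the optimal rate. In (2), by contrast, the error is proportional to the change in the gradient, and it is small when the gradient changes slowly.

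*2) Sources of the techniques.* Treating algorithms as time-invariant linear systems follows [10], [11]. Lemma 2 is a variant of the gain-margin argument of [12]. Superposing time shifts of one bad signal is an idea from robust control [13], and [14] uses high-dimensional nonlinearities to show that a stability test is exact. Our algorithm uses Hessian-driven damping [15], and it splits off part of the strong convexity as in [16].

### B. Our contributions

1. We construct an instance on which any stationary method that is too fast on quadratics diverges. This gives the lower bound $\Omega((\delta\kappa)^{2/3})$ on every network, even if the warm start is the best linear combination of all earlier outputs. For the warm start in (2), we extend the bound to periodic methods.
2. We give a matching stationary method for $\delta\le1/8$. Within this range it keeps the rate of SSDA up to $\delta\asymp\kappa^{-1/4}\zeta^{-3/4}$, and no stationary method tolerates more. The tolerance grows as the network gets worse, whereas the tolerance in [1] shrinks.
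3. We show that, on well-connected networks, the order $1/\kappa$ of the lazy threshold in [1] cannot be raised by any analysis of a stationary method that treats staleness as an arbitrary error.

| Method | Contraction $\delta$ | Iterations per digit | Rounds per iteration |
|---|---|---|---|
| SSDA [2] | $0$ | $\sqrt{\kappa/\zeta}$ | $1$ |
| DLAG [1] | $O(\sqrt{\zeta/\kappa})$ | $\sqrt{\kappa/\zeta}$ | $1$ |
| MDLAG [1] | $O(1/\sqrt\kappa)$ | $\sqrt\kappa$ | $\zeta^{-1/2}$ |
| Algorithm 1 | $\le1/8$ | $\sqrt{\kappa/\zeta}+(\delta\kappa)^{2/3}$ | $1$ |
| Algorithm 1, Chebyshev gossip | $\le1/8$ | $\sqrt\kappa+(\delta\kappa)^{2/3}$ | $\zeta^{-1/2}$ |
| Lower bound, stationary methods | $<1$ | $\sqrt\kappa+(\delta\kappa)^{2/3}$ | any |

*Table I. Asymptotic rates, up to absolute constants.*

## II. Notation and assumptions

The variable $\theta$ lies in $\mathbb R^d$ or, as in the lower bound of [2], in $\ell_2$. We collect local vectors as columns, as in $\Theta=(\theta_1,\dots,\theta_n)$, and use the Frobenius norm. Put $F(\Theta)=\sum_if_i(\theta_i)$. If $\theta^\star$ solves (1), let $\Theta^\star=(\theta^\star,\dots,\theta^\star)$ and $x^\star=\nabla F(\Theta^\star)$.

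**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge3$. (This is $\kappa_F$ in [1].)

**Assumption 2.** The gossip matrix $U$ is symmetric and respects the edges of the network. Its null space is $\operatorname{span}\{\mathbf 1\}$. It is scaled so that its largest eigenvalue is $1$, and its smallest positive eigenvalue is $\zeta$.

Fix $\delta\in(0,1)$. At step $k\ge0$, worker $i$ submits a point $x_i^k$ and receives an output $\theta_i^k$. A run is *admissible* if (2) holds for all $i$ and $k$, with $\theta_i^{-1}=0$.

**Definition 1.** A *linear method* has the form

$$x^k=\sum_{j<k}\Theta^jA_{k,j},\qquad A_{k,j}\in\mathbb R^{n\times n},$$

where the coefficients may depend on $U,\mu,L,\delta$. It has *period* $p$ if $A_{k+p,j+p}=A_{k,j}$ for all $k>j$, and it is *stationary* if it has period $1$. It is a *one-round* method if $A_{k,j}$ is a polynomial in $U$ of degree at most $k-j$.

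SSDA and its multi-round version MSDA are stationary. So are DLAG and MDLAG when skipping is switched off.

**Definition 2.** A method has *time constant* $T$ if $\|x^k-x^\star\|=O(e^{-k/T})$ for every instance and every admissible run. The implied constant may depend on the instance and the run.

## III. Proposed algorithm

By (2), the inner error is driven by changes in the dual gradient. Algorithm 1 damps these changes locally, which costs no communication. The momentum of $x$ is taken from $w=x-\frac\mu2\Theta$, so a jump in a worker's output slows that worker down. The query $x$ need not be dual feasible. It is pulled weakly toward a feasible variable $y$, which performs accelerated gossip.

**Algorithm 1.** Set

$$\tau=\frac1{40\big(\sqrt{\kappa/\zeta}+(\delta\kappa)^{2/3}\big)},\qquad a=\tau+16\kappa\tau^2,\qquad\beta=\frac1{1+2\tau}.$$

All variables with negative index are zero. For $k=0,1,\dots$:

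1. $\hat y^k=y^{k-1}+\beta(y^{k-1}-y^{k-2})$.
2. $x^k=\big[x^{k-1}+\beta(w^{k-1}-w^{k-2})+a\hat y^k\big]/(1+a)$.
3. Worker $i$ obtains $\theta_i^k$ from the subroutine at $x_i^k$, started from $\theta_i^{k-1}$.
4. $w^k=x^k-\frac\mu2\Theta^k$.
5. $y^k=\hat y^k-\frac12(\hat y^k-w^k)U$.

This is a stationary one-round method. In each iteration, each worker sends one vector to its neighbors.

## IV. Main theory

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Rate of Algorithm 1).** Let $\delta\le1/8$. There is an absolute constant $C$ such that every admissible run of Algorithm 1 satisfies

$$\|x^k-x^\star\|^2+\mu^2\|\Theta^k-\Theta^\star\|^2\le\frac{C}{\tau^2}\Big(1+\frac\tau8\Big)^{-k}\big(\|x^\star\|^2+\mu^2\|\Theta^\star\|^2\big).$$

If the square of (2) holds only in conditional expectation, as in [1], then the bound holds in expectation.

*Proof.* See Appendix A.

**Theorem 2 (Lower bound for periodic methods).** If a linear method of period $p$ has time constant $T\ge p$, then

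$$T\ge\frac{\big((\delta/4)^p\kappa\big)^{2/3}}{140\,p}.$$

This holds even if all outputs at step $0$ are exact, as they are in [1].

*Proof.* See Appendices B and C.

The exponent has a short explanation. Normalize $\mu=1$. A method with time constant $T$ turns a slowly growing error of size $1$ into a displacement of order $\kappa$, reached at speed of order $\kappa/T$. If the iterate then hits a steep wall, the gradient jumps by about $\kappa/T$. By (2), the jump permits a new error of size $\delta\kappa/T$.

Now run time-shifted copies of this event in orthogonal planes, so that one collision occurs at each step. Feeding all the copies takes an error of size about $\sqrt T$. The process sustains itself when $\delta\kappa/T\gtrsim\sqrt T$, that is, when $T\lesssim(\delta\kappa)^{2/3}$.

**Theorem 3 (Better warm starts do not help).** Let $\mathcal S_k$ be the span of the outputs of all workers before step $k$. Suppose a stationary method has time constant $T\ge1$ merely on the runs that satisfy

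$$\|\theta_i^k-\nabla f_i^*(x_i^k)\|\le\delta\operatorname{dist}\big(\nabla f_i^*(x_i^k),\mathcal S_k\big).\tag{3}$$

Then $T\ge\max\{\sqrt\kappa/6,\ (\delta\kappa)^{2/3}/360\}$.

*Proof.* See Appendix D.

**Corollary 1.** Let $\delta\le1/8$, and let $\kappa$ exceed a suitable absolute constant.

1. On every network, the best time constant of a stationary method is $\Theta(\sqrt\kappa+(\delta\kappa)^{2/3})$.
2. In the worst case over networks with eigengap $\zeta$, the best time constant of a stationary one-round method is $\Theta(\sqrt{\kappa/\zeta}+(\delta\kappa)^{2/3})$.
3. On every network, a stationary one-round method can have time constant $O(\sqrt{\kappa/\zeta})$ if and only if $\delta=O(\kappa^{-1/4}\zeta^{-3/4})$.

*Proof.* We use two results of [2].

- Some polynomial in $U$ of degree $\lfloor\zeta^{-1/2}\rfloor$ is positive semidefinite, has the same null space as $U$, and has eigengap at least $1/4$ (Theorem 4 there and its proof).
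- For every $\zeta$ and all large $\kappa$, there are a network with eigengap $\zeta$ and an instance on $\ell_2$ on which every black-box procedure needs $\Omega(\sqrt{\kappa/\zeta}\log(1/\varepsilon))$ rounds as $\varepsilon\to0$ (Theorem 2 there). Such procedures may use exact dual gradients, linear combinations and exchanges between neighbors, so they include one-round methods.

For part 1, run Algorithm 1 with the rescaled polynomial in place of $U$, and apply Theorems 1 and 3. Part 2 follows from these theorems and the second result. Part 3 follows by comparing $(\delta\kappa)^{2/3}$ with $\sqrt{\kappa/\zeta}$. ∎

**Example 1.** Take $\delta=1/8$. On a ring, $\zeta\asymp n^{-2}$, so a stationary method can keep the rate of SSDA exactly when $n\gtrsim\kappa^{1/6}$. On a square grid the condition is $n\gtrsim\kappa^{1/3}$. On a complete graph the best time constant is of order $\kappa^{2/3}$, and lowering it to $\sqrt\kappa$ takes $\Omega(\log\kappa)$ halvings of the inner error per iteration.

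The lazy rule of [1] with threshold $\gamma$ tolerates a further error of norm $\sqrt\gamma\,\|x_i^k-x_i^{k-1}\|/\mu$. Errors of this kind cost more.

**Theorem 4 (Lazy tolerance).** Add this term to the right side of (2), with $\gamma\in(0,1]$. If a stationary method has time constant $T\ge1$ on all resulting runs, then $T\ge\sqrt\gamma\,\kappa/72$. In particular, $T=O(\sqrt\kappa)$ requires $\gamma=O(1/\kappa)$.

*Proof.* See Appendix D.

## V. Conclusions and future work

For stationary linear methods, a warm-started subroutine with contraction $\delta\le1/8$ adds exactly the order $(\delta\kappa)^{2/3}$ to the time constant. The inner logarithm in [1] is necessary in this class on well-connected networks, and it can be removed when $\zeta=O(\kappa^{-1/3})$.

Our lower bounds use a worst-case subroutine. They do not show that a particular solver such as Katyusha produces these errors. They also do not cover randomized or nonlinear outer methods, including the skipping test of [1] itself. It remains open whether skipping messages is compatible with the tolerance of Algorithm 1.

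## Appendix

### A. Proof of Theorem 1

**1) Change of variables.** Multiplying $F$ by $2/\mu$ rescales $x,w,y$ and leaves $\Theta$ unchanged, so assume $\mu=2$. Put

$$g^k=\nabla F^*(x^k),\quad e^k=\Theta^k-g^k,\quad W^k=x^k-g^k=w^k+e^k,\quad\pi^k=\hat y^k-w^k.$$

Let $\psi$ be the conjugate of $F-\frac12\|\cdot\|^2$. It is $1$-smooth and $\frac1{2\kappa}$-strongly convex, and $g^k=\nabla\psi(W^k)$.

Write $\Delta v^k=v^k-v^{k-1}$ and $B=I-U/2$. Algorithm 1 gives

$$
\begin{aligned}
\Delta w^k-\beta\Delta w^{k-1}&=-\Delta\Theta^k-a(\Theta^k-\pi^k),\\
\Delta y^k-\beta\Delta y^{k-1}&=-\tfrac12\pi^kU,\\
y^k-w^k&=\pi^kB.
\end{aligned}\tag{4}
$$

The last equation also holds at $k=-1$, and $y^k\mathbf 1=0$ for all $k$.

The system has the fixed point $\Theta=g=\pi=\Theta^\star$, $x=y=x^\star$, $w=W=x^\star-\Theta^\star$. From now on every variable denotes its deviation from this point. We shift $\psi$ accordingly, so that $\psi(0)=0$ and $\nabla\psi(0)=0$. Equations (4) are unchanged. We omit the index $k$ and write $\psi$ for $\psi(W^k)$ and $\psi^*$ for $\psi^*(g^k)$. Both are nonnegative, and

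$$\|W\|^2\le4\kappa\psi,\qquad\|g\|^2\le2\psi,\qquad\langle g,W\rangle=\psi+\psi^*.$$

Give the pair $Z=(w,y)$ the norm $\|Z\|^2=\|w\|^2+2a\langle y,yU^\dagger\rangle$. Put $V=\Delta Z$ and $S=V+\tau Z$, and let $s=\Delta w+\tau w$ be the first component of $S$. With $\|\pi\|_B^2=\langle\pi,\pi B\rangle$, define

$$
\begin{aligned}
H&=\tfrac\beta2\big(\|S\|^2+\tau^2\|Z\|^2\big)+a\psi+\tau\psi^*+\tfrac a2\|\pi\|_B^2,\\
\Phi&=\psi+\psi^*+\|\pi\|_B^2,\qquad E=H+\langle e,s-ag\rangle.
\end{aligned}
$$

The parameters satisfy $\tau\le a\le0.035$ and $\kappa\tau^2\le\zeta/1600$.

**2) An energy inequality.** We have $V^k-\beta V^{k-1}=\beta(\Delta S+\tau V)$. Pairing (4) with $S$ gives

$$\beta\langle\Delta S+\tau V,S\rangle+a\langle\pi,(\Delta\pi+\tau\pi)B\rangle+\langle\Delta\Theta+a\Theta,s\rangle=0.$$

Since $\langle\Delta v,v\rangle=\frac12\Delta\|v\|^2+\frac12\|\Delta v\|^2$, the first two terms sum to at least

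$$\tfrac\beta2\Delta\big(\|S\|^2+\tau^2\|Z\|^2\big)+\tfrac\beta2\|\Delta S\|^2+\beta\tau\|V\|^2+\tfrac a2\Delta\|\pi\|_B^2+a\tau\|\pi\|_B^2.$$

Because $\Theta=g+e$ and $w=W-e$, the third term equals

$$\langle\Delta g+ag,\Delta W+\tau W\rangle-\langle\Delta g+ag,\Delta e+\tau e\rangle+\langle\Delta e+ae,s\rangle.$$

By cocoercivity of $\nabla\psi$ and convexity of $\psi$ and $\psi^*$, the first of these products is at least

$$\|\Delta g\|^2+a\Delta\psi+\tau\Delta\psi^*+a\tau(\psi+\psi^*).$$

In the other two, use $\langle\Delta e,v\rangle=\Delta\langle e,v\rangle-\langle e^{k-1},\Delta v\rangle$ with $v=g$ and $v=s$. Collecting terms,

$$
\begin{aligned}
&\Delta E+\tfrac\beta2\|\Delta S\|^2+\|\Delta g\|^2+\tau\big(\beta\|V\|^2+a\Phi\big)\\
&\quad\le\langle\Delta g,(1+\tau)e-(1+a)e^{k-1}\rangle+\langle e^{k-1},\Delta s\rangle+a\langle e,\tau g-s\rangle.
\end{aligned}\tag{5}
$$

**3) Bounding the terms.** We have $\|w\|^2\le8\kappa\psi+2\|e\|^2$ and $\|y\|^2\le2\|w\|^2+2\|\pi\|_B^2$. Hence

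$$\tau^2\|Z\|^2\le8\kappa\tau^2(1+4a/\zeta)(\Phi+\|e\|^2)\le a(\Phi+\|e\|^2).$$

With $\|S\|^2\le2\|V\|^2+2\tau^2\|Z\|^2$, this gives

$$H\le\tfrac52\big(\beta\|V\|^2+a\Phi\big)+\|e\|^2.\tag{6}$$

Also $\|s\|\le2\sqrt H$ and $\tau\|g\|\le a\|g\|\le\sqrt H$. By Young's inequality, the three terms on the right of (5) are at most, respectively,

$$\tfrac12\|\Delta g\|^2+2\|e\|^2+2\|e^{k-1}\|^2,\qquad\tfrac\beta2\|\Delta S\|^2+\|e^{k-1}\|^2,\qquad\tfrac\tau5H+\tfrac{12a^2}\tau\|e\|^2.$$

Substituting these bounds and (6) into (5) yields

$$\Delta E+\tfrac\tau5H+\tfrac12\|\Delta g\|^2\le3\|e^{k-1}\|^2+\Big(3+\frac{12a^2}\tau\Big)\|e\|^2.\tag{7}$$

This holds for arbitrary errors.

**4) Using the warm start.** By (2), $\|e\|\le\delta\|e^{k-1}-\Delta g\|$, so

$$\frac{\|e\|^2}{4\delta^2}\le\tfrac12\|e^{k-1}\|^2+\tfrac12\|\Delta g\|^2.\tag{8}$$

The choice of $\tau$ gives

$$\frac{12a^2}\tau\le24\tau+6144\kappa^2\tau^3\le0.6+\frac{0.096}{\delta^2}.$$

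For $\delta\le1/8$ it follows that $\frac1{4\delta^2}-3-\frac{12a^2}\tau\ge6$. Put $\mathcal L=E+5\|e\|^2$. Adding (7) and (8),

$$\Delta\mathcal L+\tfrac\tau5H+\|e\|^2\le0.$$

Since $|\langle e,s-ag\rangle|\le3\|e\|\sqrt H$,

$$\tfrac12(H+\|e\|^2)\le\mathcal L\le\tfrac32H+\tfrac{19}2\|e\|^2.$$

Therefore $(1+\tau/8)\mathcal L^k\le\mathcal L^{k-1}$.

Next, $\|x\|^2\le4\|W\|^2\le16\kappa H/a$ and $\|\Theta\|^2\le4H/a+2\|e\|^2$. Both are at most $2\mathcal L/\tau^2$, because $a\ge16\kappa\tau^2$.

At $k=-1$ we have $V=0$, and each of $g,W,e,\pi$ has norm $O(\|x^\star\|+\|\Theta^\star\|)$. So (6) gives $\mathcal L^{-1}=O(\|x^\star\|^2+\|\Theta^\star\|^2)$, and the bound follows.

In the stochastic case, (7) holds on every sample path and (8) holds in expectation. The same argument then applies to $\mathbb E\mathcal L^k$. ∎

### B. Preliminary lemmas for the lower bounds

**1) Reduction to one worker.** Normalize $\mu=1$ and $L=\kappa$. Give each worker $i\ge2$ the function $\frac\kappa2\|\theta\|^2$ and the exact outputs $\theta_i^k=x_i^k/\kappa$.

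We specify worker 1 through $\varphi=f_1^*$, which can be any $1$-smooth, $\frac1\kappa$-strongly convex function. Drop the index $1$ and write $g^k=\nabla\varphi(x^k)$. Eliminating the other workers from a method of period $p$ gives

$$x^k=-\sum_{j<k}K_{k,j}\theta^j,$$

with real numbers $K_{k+p,j+p}=K_{k,j}$. This recursion acts on each coordinate separately. If $\varphi$ is a sum of functions of disjoint groups of coordinates, the groups interact only through the size of the error that (2) allows.

A *coordinate of curvature* $h\in[1/\kappa,1]$ contributes $hx^2/2$ to $\varphi$. If its outputs have errors $e=(e^k)$, its queries are

$$x=-G^he,\qquad G^h=K(I+hK)^{-1}.$$

The inverse exists because $K$ is strictly lower triangular. Cut $G^h$ into $p\times p$ blocks. By periodicity, block $(m,m')$ depends only on $m-m'$; call it $G^h_{m-m'}$. Define

$$\hat G^h(z)=\sum_{m\ge0}G_m^hz^m,\qquad M(z)=\hat G^{1/\kappa}(z).$$

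Below, outputs are exact wherever no error is specified.

**Lemma 1 (Carrying an error allowance forward).** Suppose that $\|\theta^{k-1}-g^k\|\ge d$, and let $J\ge1$. By adding $J-1$ coordinates, we can make it admissible to insert, at each step $k+j$ with $0\le j<J$, any error of norm at most $(\delta/4)^{j+1}d$ in the other coordinates.

*Proof.* Put $d_j=(\delta/4)^jd$ and $t=k+j$. Assume inductively that $\|\theta^{t-1}-g^t\|\ge d_j$. If $j<J-1$, also insert the error $\delta d_j/2$ in an unused coordinate of curvature $h$. The total error is at most $\delta d_j$, so (2) holds.

In the new coordinate, $\theta^t-g^{t+1}=(1+hK_{t+1,t})\,\delta d_j/2$. One of the choices $h=1/\kappa$ and $h=1$ gives $|1+hK_{t+1,t}|\ge1/2$: if the first fails, then $K_{t+1,t}<-\kappa/2\le-3/2$. With that choice, $\|\theta^t-g^{t+1}\|\ge d_{j+1}$. ∎

**2) Starting the errors.** Assume from now on that the method has time constant $T\ge p$. Consider a coordinate that contributes $x^2/(2\kappa)+x$ to $\varphi$, with exact outputs. Its queries are $-G^{1/\kappa}(1,1,\dots)$. At the optimum, $\theta=x/\kappa+1$ and $x+(n-1)\kappa\theta=0$, so the queries converge to

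$$-\kappa(n-1)/n.\tag{9}$$

They start at $0$, so $\theta^{k_0-1}\ne g^{k_0}$ for some $k_0\ge1$. Lemma 1 now gives the following fact.

**(S)** *For every $J$, finitely many auxiliary coordinates make all sufficiently small errors in the other coordinates admissible at steps $k_0,\dots,k_0+J-1$. The auxiliary coordinates have no errors at any other step.*

**Lemma 2 (Fast methods amplify slow errors).** Let $\kappa\ge72p^2$ and $r=1-p/(2T)$. Then the series $M(r)$ converges, and its largest absolute row sum $\Gamma$ is at least $\kappa/(36p^2)$.

*Proof.* Use (S) to insert one small error, in any chosen phase of the period, into a coordinate of curvature $h$. The optimum of that coordinate is $0$, so its response is $O(e^{-k/T})$. Hence $\hat G^h$ is holomorphic in the disc $|z|<R:=e^{p/T}$, for every $h\in[1/\kappa,1]$.

With $t=h-1/\kappa$, the definition of $G^h$ gives

$$(I+tM(z))\,(I-t\hat G^h(z))=I.$$

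This is an identity of power series, so it holds throughout the disc. Letting $t$ range over $(0,1/2]$ shows that $M(z)$ has no eigenvalue in $(-\infty,-2]$. The principal square root of $M(z)+2I$ is therefore holomorphic, and its eigenvalues have positive real parts. Thus

$$u(z)=\operatorname{Re}\operatorname{tr}\,(M(z)+2I)^{1/2}$$

is positive and harmonic in the disc.

By (9), $M(1)\mathbf 1=\frac{n-1}n\kappa\mathbf 1$, so $u(1)\ge\sqrt{\kappa/2}$. Harnack's inequality in the disc with center $1$ and radius $p/T$ gives $u(r)\ge u(1)/3$. Some eigenvalue $\lambda$ of $M(r)$ therefore has $|\lambda+2|\ge\kappa/(18p^2)$, and hence $|\lambda|\ge\kappa/(36p^2)$. Finally, $\Gamma$ is at least the spectral radius. ∎

### C. Proof of Theorem 2

If $\kappa<72p^2$, the claimed bound is less than $p$. So assume $\kappa\ge72p^2$, and suppose the bound fails. Since $2\cdot576^{2/3}<140$, Lemma 2 then gives

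$$(\delta/4)^p(1-r)^{3/2}\,\Gamma\ge16p.\tag{10}$$

We construct an admissible run that diverges.

**1) One scalar trajectory.** Choose $\xi\in\{-1,1\}^p$ so that the largest entry of $-M(r)\xi$ equals $\Gamma$. Define

$$\bar e^{\,mp+j}=r^{-m}\xi_j\quad(m\ge0,\ 0\le j<p),\qquad\bar x=-G^{1/\kappa}\bar e.$$

During period $m$, the entries of $\bar x$ form the vector

$$r^{-m}\big(-M(r)\xi+o(1)\big)\qquad(m\to\infty).\tag{11}$$

The running maximum of $\bar x$ thus rises by $r^{-m}((1-r)\Gamma+o(1))$ during period $m$. Fix a large $m$. At some step $\ell$ of that period,

$$\omega:=\bar x^\ell-b\ \ge\ \frac{r^{-m}(1-r)\Gamma}{2p},\qquad\text{where }b=\max_{j<\ell}\bar x^j\ge\bar x^0=0.\tag{12}$$

**2) Shifted copies with walls.** Let $q=2^{1/(m+1)}$ and $\alpha_s=\alpha q^s$, with $\alpha>0$ to be chosen. Fix $s_0$ with $s_0p\ge k_0$. For every integer $s\ge s_0$, add two coordinates $(u_s,v_s)$ that contribute

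$$\frac{u_s^2+v_s^2}{2\kappa}+\frac18\big(u_s+v_s-\alpha_sb\big)_+^2$$

to $\varphi$. Each such term is $\frac1\kappa$-strongly convex and $1$-smooth, and it vanishes at $0$ together with its gradient. The infinite sum is therefore a valid instance on $\ell_2$.

At step $sp+j$, for $0\le j<\ell$, insert the error $\alpha_s\bar e^{\,j}$ in coordinate $u_s$. By induction on $j$, the query in this plane is $(\alpha_s\bar x^j,0)$ for $0\le j\le\ell$, because the second term has zero gradient for $j<\ell$.

At step $k_s=sp+\ell$, the $v_s$-component of the gradient is $\alpha_s\omega/4$. All earlier outputs vanish in that coordinate, so

$$\|\theta^{k_s-1}-g^{k_s}\|\ge\operatorname{dist}(g^{k_s},\mathcal S_{k_s})\ge\alpha_s\omega/4.\tag{13}$$

**3) Admissibility.** Let $k_s\le k<k_{s+1}$. Every copy that receives an error at step $k$ has index at most $s+m+1$, hence amplitude at most $2\alpha_s$. These copies are in distinct periods of $\bar e$, numbered at most $m$. Their errors are orthogonal, so their combined norm is at most

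$$2\alpha_s\Big(\sum_{i=0}^mr^{-2i}\Big)^{1/2}\le\frac{2\alpha_sr^{-m}}{\sqrt{1-r}}\le\Big(\frac\delta4\Big)^p\,\frac{\alpha_s\omega}4.$$

The last step uses (10) and (12).

By (13) and Lemma 1 with $J=p$, the errors at steps $k_s,\dots,k_{s+1}-1$ are admissible, using new auxiliary coordinates for each $s$. By (S), the errors at the finitely many steps before $k_{s_0}$ are admissible once $\alpha$ is small enough.

On this run $\|x^{k_s}\|\ge\alpha q^s\omega\to\infty$, a contradiction. All runs used in the proof are exact at step $0$. ∎

**Remark 1.** The first $k$ steps use $O(k)$ coordinates, and deleting the unused ones does not change the optimum. The construction therefore also rules out a faster bound in $\mathbb R^d$ with constants independent of $d$.

### D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We first show that (S) holds under (3), with $k_0=0$. Take $J$ coordinates, where coordinate $j\in\{0,\dots,J-1\}$ contributes $x^2/(2\kappa)+(\delta/4)^jx$ to $\varphi$. In coordinate $j$, let the output be $0$ before step $j$ and exact from then on.

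At step $k<J$, coordinate $k$ of the gradient equals $(\delta/4)^k$, while every vector in $\mathcal S_k$ vanishes there. So (3) allows an error of norm $\delta(\delta/4)^k$. The coordinates $j>k$ use at most half of this allowance, which proves (S).

The proofs of Lemma 2 and Theorem 2 now apply with $p=1$. Every step from $k_{s_0}$ on is one of the steps $k_s$, so (13) verifies (3) directly, without Lemma 1. This gives

$$T\ge\frac{(\delta\kappa/4)^{2/3}}{140}\ge\frac{(\delta\kappa)^{2/3}}{360}.$$

For the other bound, use the harmonic function $u$ from Lemma 2, whose construction needs only $\kappa\ge3$. When $p=1$ we have $M(0)=0$, so $u(0)=\sqrt2$. Harnack's inequality in $|z|<R=e^{1/T}$ gives

$$\sqrt{\kappa/2}\le u(1)\le\sqrt2\,\frac{R+1}{R-1}\le\sqrt2\,(1+2T)\le3\sqrt2\,T.$$

Hence $T\ge\sqrt\kappa/6$. ∎

*Proof of Theorem 4.* Suppose $1\le T<\sqrt\gamma\,\kappa/72$. Then $\kappa>72$, and Lemma 2 with $p=1$ gives $\sqrt\gamma\,(1-r)\Gamma>1$. Define $\bar e$ and $\bar x$ as in Appendix C. By (11), for all large $k$,

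$$|\bar e^{\,k}|=r^{-k}\le\sqrt\gamma\,|\bar x^k-\bar x^{k-1}|.$$

Insert the errors $\alpha\bar e^{\,k-k_0}$, for $k\ge k_0$, into one coordinate of curvature $1/\kappa$. The added tolerance covers all but finitely many of them, and (S) covers the rest when $\alpha$ is small. By (11) the queries diverge, a contradiction. ∎

## References

[1] Y. Liu, Y. Sun, and W. Yin, "Decentralized learning with lazy and approximate dual gradients," arXiv:2008.01748, 2020.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[3] C. A. Uribe, S. Lee, A. Gasnikov, and A. Nedić, "A dual approach for optimal algorithms in distributed optimization over networks," arXiv:1809.00710, 2018.

[4] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

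[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," arXiv:2206.08627, 2022.

[6] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[7] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, 2014.

[8] A. Vasin et al., "On solving minimization and min-max problems by first-order methods with relative error in gradients," arXiv:2503.06628, 2025.

[9] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643, 2026.

[10] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, 2016.

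[11] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *JMLR*, 2016.

[12] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

[13] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *Journal of Mathematical Systems, Estimation, and Control*, 1993.

[14] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Transactions on Automatic Control*, 2024.

[15] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *Journal de Mathématiques Pures et Appliquées*, 2002.

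[16] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.
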